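# Near-Optimal Tests for Every Social Choice Question

Claude

*Autonomous unpublished manuscript*

## Abstract

*Can one aggregation rule be nearly optimal for every question about the ground truth?* We show that it can, under Mallows' model and under Condorcet's model, for any number of alternatives and any fixed dispersion $\varphi$. Suppose that some rule answers a question from $n$ votes with worst-case error below an absolute constant. Then reading the answer off the Kemeny outcome of $4n$ votes, with lexicographic tie-breaking, has no larger worst-case error. No aggregation rule achieves a factor below $4$.

We also determine the minimax error of each question for large electorates. Let $\lambda$ be the spectral radius of the graph of single swaps that change the answer. When $n(1-\varphi)^2\gg 1+\log^2\lambda$, the minimax error is $\lambda$ times the error of majority voting between two alternatives, up to one vote and a factor $1+o(1)$. These estimates are uniform in the number of alternatives.

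## 1 INTRODUCTION

Suppose a panel of referees ranks fifty proposals, and each ranking is a noisy view of the true order of merit. The chair asks whether proposal $a$ is the best. The treasurer asks which five proposals to fund. An applicant asks for her position. The panel could publish one consensus ranking and let everyone read off an answer, or it could design a separate statistical procedure for each of them. How much is lost by doing the former?

With two alternatives nothing is lost, because majority voting is optimal for the only question there is. With more alternatives, the most probable winner need not be the top of the most probable ranking (Young, 1988). Xia (2020) brought the Neyman–Pearson framework to this setting and asked which methods are the most robust. He constructed uniformly most powerful (UMP) tests for several hypotheses about a given winner, and showed that such tests can fail to exist. He left open how to choose a winner and how to treat other goals of social choice.

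We treat all such goals at once, and measure robustness by the worst-case error over ground truths.

**Our Contributions.** A *question* is any non-constant function $g$ of the ground truth. Testing a hypothesis against its complement is the case of two answers. The *pivot graph* of $g$ joins two ground truths if they disagree on exactly one pair and have different answers. Let $s$ be its maximum degree and $\lambda$ its spectral radius. Let $\rho=2\sqrt\varphi/(1+\varphi)$. The following results hold in both models, with absolute constants.

1. The Kemeny outcome, with lexicographic tie-breaking, answers $g$ wrongly with probability $O(s\rho^n)$ (Theorem 1).
2. Once the optimal error with $n$ votes is below an absolute constant, Kemeny with $4n$ votes does at least as well (Theorem 2). No aggregation rule has this property with a smaller factor (Theorem 3).
3. The achievable error profiles are described by sign tests on the edges of the pivot graph, up to explicit remainders (Theorem 4).
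4. Let $n$ be odd, let $n(1-\varphi)^2\gg1+\log^2\lambda$, and let $\mu_n$ be the error of two-alternative majority voting. Up to factors $1+o(1)$, the minimax error is at least $\lambda\mu_n$ with $n$ votes and at most $\lambda\mu_n$ with $n+1$ votes. Kemeny's error with $n$ votes is $s\mu_n$ (Theorem 5).

| Model | Question | $s$ | $\lambda$ |
|---|---|---|---|
| Mallows | Does $a$ win? Who wins? Is $a\succ b$? What is the top-$k$ set? | $1$ | $1$ |
| Mallows | What is the ordered top-$k$ list? | $k$ | $k$ |
| Mallows | What is the position of $a$? | $2$ | $2\cos\frac{\pi}{m+1}$ |
| Mallows | Is $W$ the ground truth? | $m-1$ | $\sqrt{m-1}$ |
| Condorcet | Does $a$ beat all others? | $m-1$ | $\sqrt{m-1}$ |
| Condorcet | Does $a$ beat at least $k$ others? | $\max(k,m-k)$ | $\sqrt{k(m-k)}$ |

*Table 1: Some questions about $m\ge3$ alternatives, where $1\le k<m$.*

**Significance of results.** The Kemeny rule uses neither the question nor the dispersion. Even so, its guarantee against question-specific rules is the best that any aggregation rule can offer. Theorem 5 is a quantitative jury theorem for arbitrary questions: finding the minimax error, and a nearly least favorable distribution, becomes an eigenvalue problem.

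**Proof techniques.** When there are many alternatives, the Kemeny ranking is wrong in many places, so a union bound over its mistakes is useless. We must show that the mistakes do not jointly change the answer, although under Mallows' model they are dependent and of unbounded size. We compare the Kemeny ranking with versions of itself in which one interval is removed, and close a recursion over intervals (Lemma 4). The lower bounds come from an inequality that adds up the two-point risks of all pivot edges with almost no loss (Lemma 2).

**Related Work and Discussions.** Caragiannis et al. (2016) showed that Kemeny is optimal for recovering the entire ranking under Mallows' model. Procaccia et al. (2012) and Azari Soufiani et al. (2014) studied rules tailored to particular goals under a prior. Acharya et al. (2017) proved that a maximum likelihood plug-in is competitive for several symmetric properties of distributions. Their general bound pays for the number of possible values of the statistic, whereas ours has no such factor.

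Under Condorcet's model a yes/no question is a Boolean function and $s$ is its sensitivity. For that model, Theorem 1 is essentially Lemma 15 of Gopalan et al. (2016); its new content concerns Mallows' model. Lemma 3 is related to the bounds of Kenyon and Kutin (2004) on small sensitive blocks. Lower bounds involving $\log s$ are classical in noisy computation (Reischuk and Schmeltz, 1991; Gács and Gál, 1994). Gu et al. (2026) bound adaptive noisy query complexity from below using degrees in subgraphs of the hypercube. These lower bounds concern orders of magnitude.

The idea of combining pairwise tests with a Perron vector appears in Goldenshluger et al. (2015), whose bound involves the risks of all conflicting pairs of hypotheses. We show that pairs at distance one suffice, and prove a lower bound with a matching leading constant. Lemma 2 is in the spirit of Assouad (1983). Distributing error along edges is also the idea behind the one-inclusion strategy of Haussler et al. (1994).

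## 2 PRELIMINARIES

There are $m\ge2$ alternatives and $n$ i.i.d. votes. The Kendall-tau distance $\mathrm{KT}$ counts pairwise disagreements. The *margin* of $a$ over $b$ is the number of votes with $a\succ b$ minus the number with $b\succ a$.

**Definition 1 (The two models).** Fix $0<\varphi<1$. Given the ground truth $x\in\Theta$, a vote $V\in\Theta$ has probability $\pi_x(V)\propto\varphi^{\mathrm{KT}(V,x)}$. In *Mallows' model* (Mallows, 1957), $\Theta$ is the set of rankings. In *Condorcet's model*, in the version used by Xia (2020), $\Theta$ is the set of tournaments.

We handle the two models together. Split the symbols $1,\dots,M$ into consecutive intervals, called *races*. Let $\Theta$ be the group of permutations that preserve each race, where $z\in\Theta$ puts symbol $z(i)$ in position $i$. Mallows' model has a single race. Condorcet's model has one race of two symbols for each pair of alternatives.

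We write $|B|$ for the number of inversions of $B$. The product $zB$ rearranges the positions of $z$, and $\mathrm{KT}(z,zB)=|B|$. After relabeling the symbols, we may take any given ground truth to be the identity $\mathrm{id}$.

Let $L_x$ denote the likelihood of the profile under $x$. The *Kemeny outcome* $\kappa$ maximizes $L_x$ over $x\in\Theta$. Ties are broken lexicographically, using any fixed list of all pairs with a preferred orientation for each. This amounts to adding fixed infinitesimal weights to the margins.

Throughout the paper,
$$\theta=\tfrac12\log\tfrac1\varphi,\qquad \rho=\frac{2\sqrt\varphi}{1+\varphi}=\frac1{\cosh\theta},\qquad \eta=\rho^n\le e^{-n(1-\varphi)^2/8}.$$
Let $\mu_n$ be the error probability of majority voting among $n$ voters who are each correct with probability $1/(1+\varphi)$, with ties broken by a fair coin. Then $\mu_n\le\eta$, and $\mu_{n+1}=\mu_n$ for odd $n$. Constants in $O(\cdot)$ are absolute.

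## 3 SETUP AND BASIC LEMMAS

**Definition 2 (Questions and errors).** A *question* is a non-constant function $g$ on $\Theta$. A *rule* maps a profile to an answer. It may be randomized and may depend on $g$ and $\varphi$. Its *error at $x$* is the probability under $x$ that its answer differs from $g(x)$. Let $R_n(g)$ be the smallest worst-case error of any rule with $n$ votes, and let
$$K_n(g)=\max_x\Pr\nolimits_x\big(g(\kappa)\ne g(x)\big).$$

**Definition 3 (Pivot graph).** We write $x\sim y$, and call $xy$ a *pivot edge*, if $\mathrm{KT}(x,y)=1$ and $g(x)\neq g(y)$. The maximum degree of this graph is $s$, and the largest eigenvalue of its adjacency matrix is $\lambda$.

As for every graph with an edge, $1\le\sqrt s\le\lambda\le s$.

**Example 1.** In the first row of Table 1 the pivot graphs are matchings, and in the second the graph is $k$-regular. In the third, each component is a path on $m$ vertices. In the next two, the nontrivial components are stars with $m-1$ leaves. In the last, they are bipartite and biregular with degrees $k$ and $m-k$. ■

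**Lemma 1.** *Let the ground truth be $\mathrm{id}$.*

*(i) The restrictions of a vote to disjoint intervals of symbols are independent, and each follows the same model on its interval.*

*(ii) Take two different pairs of consecutive symbols. Nondecreasing functions of the numbers of votes reversing them have non-positive covariance.*

*(iii) A vote orders any given pair correctly with probability at least $1/(1+\varphi)$.*

*(iv) $\Pr(L_B\ge tL_{\mathrm{id}})\le t^{-1/2}\eta^{|B|}$ for all $B\in\Theta$ and $t>0$.*

*Proof.* (i) Races are independent, so consider one race and partition it into intervals. A vote is specified by the set of positions that each interval occupies and by the order within each interval. Inversions between intervals depend only on the sets of positions. Hence the probability factorizes.

(ii) By (i), only overlapping pairs in one race need attention. One vote reverses both pairs with probability
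$$\frac{\varphi^3}{(1+\varphi)(1+\varphi+\varphi^2)}\le\Big(\frac{\varphi}{1+\varphi}\Big)^2.$$
So replacing the two indicators of one voter by independent indicators cannot decrease the expected product of the two functions. Make this replacement for each voter in turn.

(iii) If $a\succ b$ in both $x$ and $V$, then exchanging $a$ and $b$ in $V$ increases $\mathrm{KT}(V,x)$ by at least one. It therefore multiplies $\pi_x(V)$ by at most $\varphi$.

(iv) Follow a shortest path from $\mathrm{id}$ to $B$. A step $y\to y'$ reverses a pair $a\succ b$ on which $\mathrm{id}$ and $y$ agree. Under the distribution proportional to $\sqrt{\pi_{\mathrm{id}}\pi_y}$, the argument for (iii) shows that $a\succ b$ has probability $p\ge1/(1+\varphi)$. The step therefore multiplies $\sum_V\sqrt{\pi_{\mathrm{id}}(V)\pi_y(V)}$ by $p\sqrt\varphi+(1-p)/\sqrt\varphi\le\rho$. Thus $\mathbb E\sqrt{L_B/L_{\mathrm{id}}}\le\eta^{|B|}$, and Markov's inequality applies. □

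For weights $\omega\in[0,\infty)^\Theta$, define
$$b_{xy}(\omega)=\sum_{\text{profiles}}\min(\omega_xL_x,\omega_yL_y),\qquad b(\omega)=\sum_{\text{pivot edges }xy}b_{xy}(\omega).$$
Here $b_{xy}(\omega)$ is the smallest weighted error in testing $x$ against $y$.

**Lemma 2 (Edge risks add up).** *Suppose a rule has error $a(x)\le\delta<1/36$ at every $x$. Then for all $\omega\ge0$,*
$$\sum_x\omega_xa(x)\ge(1-4\sqrt\delta)\,b(\omega).$$

Proofs omitted from the main text are in the appendix.

## 4 ONE RULE FOR ALL QUESTIONS

**Theorem 1 (Stability of Kemeny).** *There is an absolute constant $C_0\ge1$ such that $K_n(g)\le C_0\,s\rho^n$ in both models, for all $m,n,\varphi$ and all questions $g$.*

We need some notation for the proof. Let the ground truth be $\mathrm{id}$. In this proof and in Lemmas 3 and 4, $g$ may be constant and $s\ge1$ may be any upper bound on the degree. Put
$$q=\frac1{16s},\qquad u=\frac\eta q.$$

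An index $j\in\{0,\dots,M\}$ is a *cut* of $z$ if $z$ preserves $\{1,\dots,j\}$. The cuts factor $z$ into *components* on disjoint intervals. The non-cuts are exactly the places where a shortest sequence of adjacent swaps for $z$ acts, so there are at most $|z|$ of them.

For an interval $I=(i,j]$, let $\Theta_I$ consist of the elements of $\Theta$ that fix everything outside $I$. For $|I|\ge2$, we call $B\in\Theta_I$ *irreducible on $I$* if it has no cut strictly between $i$ and $j$. In that case $|B|\ge|I|-1$.

The log-likelihood ratio $\log(L_B/L_{\mathrm{id}})$ is additive over disjoint intervals. For $B\in\Theta_I$ it depends only on the votes restricted to $I$. Call $B$ *favored* if $L_B\ge L_{\mathrm{id}}$. By Lemma 1(iv), this has probability at most $\eta^{|B|}$.

Let $\kappa_I$ be the Kemeny outcome within $\Theta_I$. Additivity, which also holds for the tie-breaking weights, has two consequences:

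- Every product of components of $\kappa_I$ is favored.
- If a cut of $\kappa_I$ splits $I$ into $I'$ and $I''$, then $\kappa_I=\kappa_{I'}\kappa_{I''}$.

For $I=(i,j]$, define
$$y_I=\kappa_{(0,i]}\,\kappa_{(j,M]}.$$
By Lemma 1(i), $y_I$ is independent of the votes restricted to $I$. If both ends of $I$ are cuts of $\kappa$, then $\kappa=y_I\kappa_I$.

We measure how easily the answer can be changed inside $I$ by
$$h_I(z)=\max\{q^{|B|}:B\in\Theta_I,\ g(zB)\ne g(z)\},\qquad H_I=\mathbb E\,h_I(y_I),$$
where $\max\emptyset=0$. If $g(zDB)\ne g(zD)$, then one of these two answers differs from $g(z)$. Hence
$$h_I(zD)\le q^{-|D|}h_J(z)\qquad\text{for } I\subseteq J,\ D\in\Theta_J.\tag{1}$$
If $I$ consists of two positions in one race, $\sigma_I$ denotes their transposition. We say that $I$ is *pivotal at $z$* if $z\sim z\sigma_I$.

**Lemma 3.** *For every $z$ and $\ell$, we have $\sum_{|I|=\ell}h_I(z)\le\ell$.*

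Lemma 3 concerns a single point $z$. The next lemma gives a similar bound although the points $y_I$ vary with $I$.

**Lemma 4.** *If $u$ is below a sufficiently small absolute constant, then*

*(a) $\sum_{|I|=\ell}H_I\le6^\ell$ for all $\ell\ge2$;*

*(b) $\sum_{|I|=2}\Pr(I\text{ is pivotal at }y_I,\ y_I\ne\kappa)=O(su)$.*

*Proof.* Fix $I=(i,j]$ of size $\ell\ge2$. Let $J=(i',j']$ be the smallest interval containing $I$ whose ends are cuts of both $\kappa$ and $y_I$.

*Case $J=I$.* Here $y_I=\kappa\kappa_I^{-1}$, so (1) gives $h_I(y_I)\le q^{-|\kappa_I|}h_I(\kappa)$. Counting permutations by their inversion tables,
$$\mathbb E\,q^{-|\kappa_I|}\le\sum_{B\in\Theta_I}u^{|B|}\le(1-u)^{-\ell}.$$
For $u\le1/3$, the event $q^{-|\kappa_I|}>3^\ell$ therefore has probability at most $1/4$. It is independent of $y_I$. So this case contributes at most $3^\ell\,\mathbb Eh_I(\kappa)+H_I/4$ to $H_I$.

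*Case $|J|=\ell+d$ with $d\ge1$.* We have $y_I=y_JD$, where $D=\kappa_{(i',i]}\kappa_{(j,j']}$. Each of the $d$ indices in $(i',i]\cup[j,j')$ is a non-cut of $D$ or of $\kappa$. Let $D'$ be the product of the components of $\kappa$ that have a non-cut among these indices. Then $D,D'\in\Theta_J$ are both favored, and
$$k:=\max(|D|,|D'|)\ge\lceil d/2\rceil.$$

We count the possible pairs $(D,D')$ for given $I,J,k$. The permutation $D$ acts on $J\setminus I$, which has at most $2k$ positions. Each nontrivial component of $D'$ meets $J\setminus I$ and has at most $k+1$ positions. So these components lie within $J\setminus I$ and the first and last $k$ positions of $I$, a fixed set of at most $4k$ positions. By inversion tables, there are at most $\binom{3k}k\binom{5k}k\le256^k$ pairs.

For a fixed pair, the event that both are favored has probability at most $\eta^k$ and is independent of $y_J$. By (1), $h_I(y_JD)\le q^{-k}h_J(y_J)$. Thus a given $J$ contributes at most
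$$\sum_{k\ge\lceil d/2\rceil}(256u)^kH_J\le2(256u)^{\lceil d/2\rceil}H_J.$$

Let $F(\ell)=\sum_{|I|=\ell}H_I$. Each $J$ of size $\ell+d$ contains $d+1$ intervals of size $\ell$. The two cases and Lemma 3 give
$$F(\ell)\le\ell3^\ell+\tfrac14F(\ell)+\sum_{d\ge1}2(d+1)(256u)^{\lceil d/2\rceil}F(\ell+d).\tag{2}$$
Let $F^*=\max_{\ell\ge2}F(\ell)/6^\ell$, which is finite. For small $u$, (2) implies $F^*\le\frac12+\frac14F^*+\frac14F^*$. This proves (a).

For (b), take $\ell=2$. If $y_I\ne\kappa$, then either $J\ne I$ or $\sigma_I$ is favored. So $\sum_I\mathbb E[h_I(y_I);\,y_I\ne\kappa]$ is at most $\eta F(2)$ plus the last sum in (2), which is $O(u)$ in total. Dividing by $q$ proves (b). □

At most $2^{\ell+t}$ permutations of $\ell$ positions have $t$ inversions. So for small $u$ and $k\in\{1,2\}$, Lemma 4(a) gives
$$\sum_I\ \sum_{\substack{B\text{ irreducible on }I\\|B|\ge k}}u^{|B|}H_I\ \le\ \sum_{t\ge k}\sum_{\ell=2}^{t+1}2^{\ell+t}6^\ell u^t=O(u^k).\tag{3}$$

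*Proof of Theorem 1.* We may assume that $u$ is below a small absolute constant, since otherwise a large $C_0$ makes the claim trivial. We show by induction on $M$ that the error is $O(u)$ and at most $1/4$. The induction step uses only the bound $1/4$, so the constant does not grow. The case $M\le1$ is trivial.

Suppose $g(\kappa)\ne g(\mathrm{id})$. Apply the components of $\kappa$ from right to left. One of them changes the answer. So for some $I=(i,j]$ and some favored $B$ irreducible on $I$, the event
$$A_{I,B}=\{g(B\kappa_{(j,M]})\ne g(\kappa_{(j,M]})\}$$
occurs. This event depends only on the votes restricted to $(j,M]$, so it is independent of whether $B$ is favored.

Condition on those restricted votes, and suppose that $A_{I,B}$ occurs. The functions $z\mapsto g(zB\kappa_{(j,M]})$ and $z\mapsto g(z\kappa_{(j,M]})$ on $\Theta_{(0,i]}$ have pivot graphs of degree at most $s$. By induction, with probability at least $1/2$ neither changes its value when $z=\mathrm{id}$ is replaced by $z=\kappa_{(0,i]}$. In that case $g(y_IB)\ne g(y_I)$, so $h_I(y_I)\ge q^{|B|}$. It follows that
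$$\eta^{|B|}\Pr(A_{I,B})\le2u^{|B|}H_I.\tag{4}$$
Summing (4) and using (3) bounds the error by $O(u)$. This is at most $1/4$ for small $u$. □

We now compare Kemeny with the best rule for each question.

**Theorem 2 (Four times as many votes suffice).** *There is an absolute constant $c_0\in(0,1/3)$ such that in both models, for all $m,n,\varphi$ and all questions $g$,*
$$R_n(g)\le\tfrac1{64}\ \text{ and }\ \rho^n\le c_0\quad\Longrightarrow\quad K_{4n}(g)\le R_n(g).$$
*Both conditions hold whenever $R_n(g)\le\delta_0:=c_0^2/8$.*

*Proof.* Let $\delta=R_n(g)\le1/64$. Take a vertex $x$ of degree $s$. Apply Lemma 2 with weight $s$ on $x$, weight $1$ on each pivot neighbor of $x$, and weight $0$ elsewhere. For such a neighbor $y$ and $\Delta=\log(L_y/L_x)$, we get
$$4\delta\ge\mathbb E_y\min(1,se^{-\Delta}).\tag{5}$$
The right side is at least $\sum\min(L_x,L_y)$, which is at least $\eta^2/2$ by the Cauchy–Schwarz inequality. This proves the last sentence of the theorem.

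Let $A=12C_0$. We claim that if $c_0$ is small enough, then
$$\Pr\nolimits_y\big(e^{-\Delta}\ge A\eta^4\big)\ge1/3.\tag{6}$$
The variable $\Delta$ is a sum of $n$ independent terms $\pm2\theta$. Since $\theta\tanh\theta\le2\log\cosh\theta$, as one checks by differentiation, its mean satisfies
$$2n\theta\tanh\theta\le\log\eta^{-4}.$$

If $\theta\le2$, then the terms are bounded, and the variance $4n\theta^2/\cosh^2\theta$ is at least an absolute constant times $\log(1/\eta)$. So (6) follows from the Berry–Esseen theorem. If $\theta>2$, then $\rho\le2e^{-\theta}$ gives $\rho^{7/2}\le\varphi$. Hence $e^{-\Delta}\ge\varphi^n\ge\eta^{7/2}\ge A\eta^4$ for every profile. This proves (6).

By (5) and (6), $12\delta\ge\min(1,As\eta^4)$. Since $12\delta<1$, we conclude that $C_0s\rho^{4n}\le\delta$. Now apply Theorem 1 with $4n$ votes. □

The proof also bounds the sample complexity of every question. For $\delta\le\delta_0$, the least $n$ with $R_n(g)\le\delta$ satisfies
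$$\frac{\log(s/\delta)}{4\log(1/\rho)}\le n\le\left\lceil\frac{\log(C_0s/\delta)}{\log(1/\rho)}\right\rceil.$$

An *aggregation rule* $F$ maps profiles to $\Theta$ without knowing the question. It may be randomized and may depend on $\varphi$.

**Theorem 3 (No aggregation rule beats four).** *Fix either model, $0<c<4$ and $0<\delta\le1/64$. There is a dispersion $\varphi$ such that, for all large $m$, some $n=\Theta(\log m)$ has the following property. For every aggregation rule $F$ on $\lfloor cn\rfloor$ votes, there is a yes/no question $g$ with $R_n(g)\le\delta$ for which $g\circ F$ has worst-case error greater than $\delta$.*

*Proof.* Let $\chi=\log\cosh\theta$ and $\mathcal D=2\theta\tanh\theta$. Since $\mathcal D/\chi\to4$ as $\varphi\to1$, we can fix $\varphi$ and $\zeta>0$ with $c(1+\zeta)\chi<\mathcal D$. Each ground truth has $N$ others at distance one, where $N=m-1$ or $N=\binom m2$. Put $n=\lceil(1+\zeta)\log N/\mathcal D\rceil$.

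Let $g_W$ ask whether $W$ is the ground truth. Answer "no" if some $W'$ at distance one from $W$ has $L_{W'}/L_W\ge N/\delta$, and "yes" otherwise. Under $W$, the error is at most $\delta$ by Markov's inequality and a union bound.

Any other ground truth agrees with some such $W'$ on the pair where $W'$ differs from $W$. By Lemma 1(iii) and the law of large numbers, $\log(L_{W'}/L_W)\ge(1-o(1))n\mathcal D$ with probability $1-o(1)$, uniformly in the ground truth. Hence $R_n(g_W)\le\delta$ for all $W$ when $m$ is large.

Suppose $F$ answers every $g_W$ with error at most $\delta$. Then it recovers every ground truth with error at most $\delta$. Lemma 2, applied to the identity question with equal weights, gives $2\delta\ge N\mu_{\lfloor cn\rfloor}$. But $\mu_k=e^{-k\chi+o(k)}$, so the right side tends to infinity. □

## 5 MINIMAX TESTS FOR EACH QUESTION

We next ask for the best rule when the question and the dispersion are known.

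**Definition 4 (Local designs).** A *local design* assigns to each pivot edge $xy$ a possibly randomized test. The test chooses $x$ or $y$ using only the margin of the pair on which they differ. The *load* at $x$ is
$$r(x)=\sum_{y\sim x}\Pr\nolimits_x(\text{the test on }xy\text{ chooses }y).$$

Loads involve only binomial probabilities. A local design defines the following *corrected Kemeny rule*.

1. Modify each edge test so that it chooses an endpoint whenever that endpoint is more than $1/\eta$ times as likely as the other.
2. Compute $\kappa$ and run the tests on all pivot edges at $\kappa$.
3. If some test chooses a neighbor $z$ of $\kappa$, output $g(z)$ for any such $z$. Otherwise output $g(\kappa)$.

**Theorem 4 (Reduction to sign tests).** *The following hold in both models, for all $m,n,\varphi$ and all questions $g$.*

*(a) If a rule has error $a(x)\le\delta<1/36$ at every $x$, then some local design has $r(x)\le a(x)/(1-4\sqrt\delta)$ at every $x$.*

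*(b) For any local design with maximum load $r_{\max}$, the corrected Kemeny rule has error at $x$ at most*
$$\max_{z:\,g(z)=g(x)}r(z)+O\big(s^2\eta\,(r_{\max}+\sqrt\eta)\big).$$

*Proof of (a).* The likelihood ratio between the endpoints of an edge is a function of the margin. So the minimum of $\sum_x\omega_xr(x)$ over local designs is $b(\omega)$. The load vectors form a compact convex set. If none of them lay below $a/(1-4\sqrt\delta)$, a separating hyperplane would give weights $\omega\ge0$ that contradict Lemma 2. □

Part (b) is proved in the appendix. To optimize the design, we need the error trade-off on a single edge.

**Lemma 5.** *Let $n$ be odd.*

*(a) For every $t>0$, some edge test with $n+1$ votes has errors at most $t\mu_n$ and $\mu_n/t$ at its two endpoints.*

*(b) Let $\Lambda\ge1$, and suppose $\xi=(1+\log^2\Lambda)/(n(1-\varphi)^2)$ is below a small absolute constant. If $\Lambda^{-2}\le\omega_y/\omega_x\le\Lambda^2$, then with $n$ votes*
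$$b_{xy}(\omega)\ge(1-O(\xi))\,2\mu_n\sqrt{\omega_x\omega_y}.$$
*Moreover, $\eta^{5/4}=O(\mu_n)$.*

**Theorem 5 (A spectral jury theorem).** *There are absolute constants $c,C>0$ such that the following holds in both models, for every $m$, $\varphi$ and question $g$. Let $n$ be odd, let $T\ge1$, and suppose*
$$\xi:=\frac{1+\log^2(\lambda T)}{n(1-\varphi)^2}\le c.$$

*(a) $R_n(g)\ge(1-C\xi)\lambda\mu_n$ and $R_{n+1}(g)\le(1+C\xi)\lambda\mu_n$.*

*(b) Suppose $g$ has two answers, corresponding to complementary hypotheses $H_0$ and $H_1$. For $t\in[1/T,T]$, put $\alpha=t\lambda\mu_n$ and $\beta=\lambda\mu_n/t$. With $n+1$ votes, some test has size at most $(1+C\xi)\alpha$ and worst-case Type II error at most $(1+C\xi)\beta$. With $n$ votes, no test has both size below $(1-C\xi)\alpha$ and worst-case Type II error below $(1-C\xi)\beta$.*

*(c) $|K_n(g)-s\mu_n|\le C\xi\,s\mu_n$.*

*Proof.* We prove (a) and (b) together. For (a), set $t=1$ and ignore the distinction between $H_0$ and $H_1$. Let $\nu=n(1-\varphi)^2$. Since $\log(\lambda T)\le\sqrt\nu$ and $\eta\le e^{-\nu/8}$,
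$$(\lambda T)^4\eta^{1/4}=O(1/\nu)=O(\xi).\tag{7}$$

*Upper bounds.* On each nontrivial component of the pivot graph, take a positive Perron vector $v$. For an edge $xy$ with $x\in H_0$ and $y\in H_1$, Lemma 5(a) gives a test with error at most $t\mu_nv_y/v_x$ at $x$ and at most $\mu_nv_x/(tv_y)$ at $y$.

Since $\sum_{y\sim x}v_y\le\lambda v_x$, the loads are at most $t\lambda\mu_n$ on $H_0$ and at most $\lambda\mu_n/t$ on $H_1$. Apply Theorem 4(b) with $n+1$ votes. As $s\le\lambda^2$, the remainder is $O(\lambda^5T\eta^{3/2})$. By Lemma 5(b) and (7), this is $O(\xi\lambda\mu_n/T)$.

*Lower bounds.* Let $v$ be a unit Perron vector supported on a component with eigenvalue $\lambda$. On its edges, $v_y/v_x\le\lambda$. Put $\omega_x=v_x^2/t$ on $H_0$ and $\omega_x=tv_x^2$ on $H_1$. Lemma 5(b) with $\Lambda=\lambda T$ gives
$$b(\omega)\ge(1-O(\xi))\,\mu_n\sum_{\text{edges }xy}2v_xv_y=(1-O(\xi))\lambda\mu_n.$$
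Suppose a rule has errors at most $t\varepsilon$ on $H_0$ and at most $\varepsilon/t$ on $H_1$, where $\varepsilon\le\lambda\mu_n$. Its $\omega$-weighted error is at most $\varepsilon$. By (7), $\sqrt{T\varepsilon}=O(\xi)$. So Lemma 2 gives $\varepsilon\ge(1-O(\xi))\lambda\mu_n$.

*Part (c).* Use majority on every edge. For odd $n$ these tests always choose $\kappa$, so the corrected rule is Kemeny itself. Theorem 4(b) gives $K_n(g)\le s\mu_n+O(s^3\eta^{3/2})$.

For the reverse bound, let the ground truth $\mathrm{id}$ have degree $s$. By (7), $u$ is small. For each $I$ pivotal at $\mathrm{id}$, let $G_I$ be the event that the majority reverses $I$. It has probability $\mu_n$.

On $G_I$ we have $\kappa=y_I\sigma_I$ unless a component of $\kappa$ crosses an end of $I$. If that component is a neighboring transposition, the joint probability with $G_I$ is $O(\eta^2)$ by Lemma 1(ii). Crossing components with $k\ge2$ inversions have total probability $\sum_{k\ge2}2^{O(k)}\eta^k=O(\eta^2)$.

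Applying Theorem 1 on each side of $I$ in turn, $g(y_I\sigma_I)=g(\sigma_I)$ except with probability $O(s\eta)$, independently of $G_I$. Hence
$$\Pr\big(G_I,\ g(\kappa)\ne g(\mathrm{id})\big)\ge\mu_n-O(s\eta^2).$$
By Lemma 1(ii), two different events $G_I$ intersect with probability at most $\eta^2$. Bonferroni's inequality now gives $K_n(g)\ge s\mu_n-O(s^2\eta^2)$. Both remainders are $O(\xi s\mu_n)$ by Lemma 5(b) and (7). □

**Example 2.** Consider the winner test under Condorcet's model with $m=101$. In the regime of Theorem 5, Kemeny has worst-case error about $100\mu_n$. With one more vote, the corrected rule has worst-case error at most about $10\mu_n$.

The squared Perron vector puts half of its mass on a tournament where $a$ wins. It spreads the other half evenly over the neighbors where $a$ loses once. The second half, normalized, is the least favorable distribution in Theorem 8 of Xia (2020). ■

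## 6 DISCUSSION: WHICH QUESTIONS ARE HARD?

Under Mallows' model, choosing the winner and choosing the top-$k$ set both have $s=\lambda=1$. For odd $n$ with $n(1-\varphi)^2\to\infty$, Kemeny is therefore asymptotically minimax for both tasks, however fast $m$ grows. Both are asymptotically as hard as a choice between two alternatives.

In general, Kemeny's error is about $s/\lambda$ times the benchmark $\lambda\mu_n$. This ratio is at most $\sqrt s$, with equality when the components are stars. Tailoring a rule to the question thus helps when the pivot graph is irregular, because error can be moved from vertices of high degree to vertices of low degree.

For yes/no questions under Condorcet's model, $\lambda$ is the *spectral sensitivity* of the Boolean function $g$. Huang's (2019) proof of the sensitivity conjecture shows that $\lambda\ge\sqrt{\deg g}$, where $\deg g$ is the degree of $g$ as a real polynomial (see Aaronson et al., 2021). By Theorem 5, high degree is an obstacle for every statistical test.

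## 7 FUTURE WORK

We have not optimized the absolute constants, and our value of $\delta_0$ is very small. Does the factor $4$ hold at conventional error levels for every $n$? Theorem 5(b) limits the ratio between the two error probabilities, so it does not cover a fixed level $\alpha$ as $n\to\infty$. What is the sharp trade-off there, uniformly in $m$? Our questions must be defined at every ground truth, which excludes indifference zones. It would be useful to remove this restriction, to treat random utility models, and to find efficient implementations of the corrected rules.

## References

- S. Aaronson, S. Ben-David, R. Kothari, S. Rao, and A. Tal. Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. *STOC*, 2021.
- J. Acharya, H. Das, A. Orlitsky, and A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *ICML*, 2017.
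- P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.
- H. Azari Soufiani, D. C. Parkes, and L. Xia. A statistical decision-theoretic framework for social choice. *NIPS*, 2014.
- I. Caragiannis, A. D. Procaccia, and N. Shah. When do noisy votes reveal the truth? *ACM Transactions on Economics and Computation*, 2016.
- P. Gács and A. Gál. Lower bounds for the complexity of reliable Boolean circuits with noisy gates. *IEEE Transactions on Information Theory*, 1994.
- A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 2015.
- P. Gopalan, N. Nisan, R. A. Servedio, K. Talwar, and A. Wigderson. Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions. *ITCS*, 2016. arXiv:1508.02420.
- Y. Gu, X. Li, and Y. Xu. A unified lower bound on the noisy query complexity of Boolean functions. arXiv:2606.11448, 2026.
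- D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
- H. Huang. Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Annals of Mathematics*, 2019.
- C. Kenyon and S. Kutin. Sensitivity, block sensitivity, and ℓ-block sensitivity of Boolean functions. *Information and Computation*, 2004.
- C. L. Mallows. Non-null ranking models. I. *Biometrika*, 1957.
- A. D. Procaccia, S. J. Reddi, and N. Shah. A maximum likelihood approach for selecting sets of alternatives. *UAI*, 2012.
- R. Reischuk and B. Schmeltz. Reliable computation with noisy circuits and decision trees: a general n log n lower bound. *FOCS*, 1991.
- L. Xia. Optimal statistical hypothesis testing for social choice. *UAI*, 2020.
- H. P. Young. Condorcet's theory of voting. *American Political Science Review*, 1988.

## APPENDIX: PROOFS

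### Proof of Lemma 2

Every profile has positive probability under every ground truth. A rule with $a(x)=0$ would thus always answer $g(x)$ and have error $1$ elsewhere. So $a(x)>0$ for all $x$.

Let $\omega^*$ maximize $b(\omega)$ subject to $\langle a,\omega\rangle=1$. Suppose the lemma fails, so that $b(\omega^*)>1/(1-4\sqrt\delta)$. Since $\delta<1/36$, we can choose $\gamma\in(0,1]$ with
$$\frac1{1-4\sqrt\delta}<\gamma b(\omega^*)<\frac1{2\sqrt\delta}.\tag{8}$$

**Step 1: make each vertex heavy relative to its edges.** Let $d_x(\omega)=\gamma\sum_{y\sim x}b_{xy}(\omega)$. Starting from $\omega^*$, iterate the monotone continuous map $\omega\mapsto\omega^*+d(\omega)/\sqrt\delta$. The iterates increase. They are bounded by (8), because
$$\big\langle a,\omega^*+d(\omega)/\sqrt\delta\big\rangle\le1+2\sqrt\delta\,\gamma b(\omega)\le1+2\sqrt\delta\,\gamma b(\omega^*)\langle a,\omega\rangle.$$
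Their limit $\omega\ge\omega^*$ satisfies
$$d_x(\omega)\le\sqrt\delta\,\omega_x,\qquad\langle a,\omega\rangle\le1+2\sqrt\delta\,\gamma b(\omega).\tag{9}$$

**Step 2: build a fractional matching for each profile.** Put $f_{xy}=\gamma\min(\omega_xL_x,\omega_yL_y)$. Put $X_{xy}=f_{xy}/(\omega_xL_x)\in[0,1]$, with $X_{xy}=0$ if $\omega_x=0$. Define
$$f'_{xy}=f_{xy}\Big(1-\sum_{z\sim x,\,z\ne y}X_{xz}-\sum_{z\sim y,\,z\ne x}X_{yz}\Big)_+.$$
With $S=\sum_{y\sim x}X_{xy}$, we have
$$\sum_{y\sim x}f'_{xy}\le\omega_xL_x\,S\min\big(1,(2-S)_+\big)\le\omega_xL_x.$$
Any answer is wrong at one or both endpoints of each pivot edge. Therefore
$$\langle a,\omega\rangle\ge\sum_{\text{profiles}}\ \sum_{\text{edges }xy}f'_{xy}.$$

The variable $X_{xy}$ is nondecreasing in the number of votes that side with $y$ against $x$. For $z\ne y$ and $\omega_x>0$, Lemma 1(ii) gives
$$\sum_{\text{profiles}}f_{xy}X_{xz}=\omega_x\mathbb E_x[X_{xy}X_{xz}]\le\frac{\gamma b_{xy}(\omega)\cdot\gamma b_{xz}(\omega)}{\omega_x}.$$
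Using the first inequality in (9) at both endpoints, we obtain $\langle a,\omega\rangle\ge(1-2\sqrt\delta)\gamma b(\omega)$. The second inequality in (9) then gives $(1-4\sqrt\delta)\gamma b(\omega)\le1$. Since $b(\omega)\ge b(\omega^*)$, this contradicts (8). □

### Proof of Lemma 3

**Claim 1.** *Let $G$ be a function on a grid $\prod_{j=1}^t\{0,\dots,k_j\}$. Suppose each point has at most $s$ grid neighbors with a different value. Let $X_1,\dots,X_t$ be independent, with $\Pr(X_j\ge i)=q^i$ for $0\le i\le k_j$. Then $\Pr(G(X)\ne G(0))\le1/8$.*

*Proof.* We use induction on $t$; the case $t=0$ is trivial. For $i<k_j$, let $A_{j,i}$ be the event
$$G(X_1,\dots,X_{j-1},i,0,\dots,0)\ne G(X_1,\dots,X_{j-1},i+1,0,\dots,0).$$
Let $A'_{j,i}$ be the same event with $X_{j+1},\dots,X_t$ in place of the trailing zeros. Applying the induction hypothesis to both sides gives $\Pr(A'_{j,i})\ge\frac34\Pr(A_{j,i})$.

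Walk from $0$ to $X$ one coordinate at a time. Since $\Pr(X_j=i)=(1-q)q^i$ for $i<k_j$,
$$\Pr(G(X)\ne G(0))\le\sum_{j,i}q^{i+1}\Pr(A_{j,i})\le\frac{4q}{3(1-q)}\sum_{j,i}\Pr(X_j=i)\Pr(A'_{j,i}).$$
The last sum is the expected number of upward neighbors of $X$ with a different value, so it is at most $s$. Finally, $4qs/(3(1-q))\le4/45<1/8$. □

The intervals of size $\ell$ split into $\ell$ families of pairwise disjoint intervals. So it suffices to prove $S:=\sum_jh_{I_j}(z)\le1$ for disjoint $I_1,\dots,I_t$. Suppose not. Each term is at most $1/16$. After dropping intervals, we may therefore assume that all terms are positive and $15/16<S\le1$.

Let $B_j\in\Theta_{I_j}$ attain $h_{I_j}(z)=q^{k_j}$, and choose a shortest path from $\mathrm{id}$ to $B_j$. Multiplying $z$ by one point from each path embeds a grid in $\Theta$. The restriction $G$ of $g$ to this grid satisfies the hypothesis of Claim 1.

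Applying the claim with coordinate $j$ fixed at $k_j$ gives $\Pr(G(X)\ne G(0)\mid X_j=k_j)\ge7/8$. By the claim and Bonferroni's inequality,
$$\tfrac18\ge\Pr(G(X)\ne G(0))\ge\tfrac78S-\tfrac12S^2\ge\tfrac38S>\tfrac18,$$
a contradiction. □

### Proof of Theorem 4(b)

Let the ground truth be $\mathrm{id}$, and use the notation of Section 4. We may assume that $u$ is small, since otherwise the remainder can be made larger than $1$.

By Lemma 1(iv), modifying the edge tests increases each load by at most $s\eta^{3/2}$. The remainder absorbs this increase, so from now on $r$ refers to the modified tests.

Call an edge test *mistaken* if it chooses the endpoint farther from $\mathrm{id}$. Call an edge at $\kappa$ *downward* if its other endpoint is closer to $\mathrm{id}$. The rule is correct unless one of the following events occurs.

- $E_1$: the test on some pivot edge at $\kappa$ is mistaken.
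- $E_2$: some downward pivot edge at $\kappa$ leads to an answer other than $g(\mathrm{id})$.
- $E_3$: $g(\kappa)\ne g(\mathrm{id})$ and there is no downward pivot edge at $\kappa$.

For an edge $\{\kappa,\kappa\sigma\}$ that witnesses $E_1$ or $E_2$, let $I$ be the smallest interval that contains the two swapped positions and whose ends are cuts of $\kappa$. The endpoints of the edge are then $y_I\kappa_I$ and $y_I\kappa_I\sigma$.

**$E_1$ or $E_2$ with $|I|\ge3$.** Let $B$ be whichever of $\kappa_I$ and $\kappa_I\sigma$ has more inversions. By the minimality of $I$, it is irreducible on $I$, so $|B|\ge2$. The two endpoints have different answers, so $h_I(y_I)\ge q^{|B|}$.

We also have $L_B\ge\eta L_{\mathrm{id}}$. This is clear if $B=\kappa_I$. Otherwise the edge is not downward, so the modified test chose $\kappa\sigma$, which requires $L_{\kappa\sigma}\ge\eta L_\kappa$.

For fixed $(I,B)$ these two conditions are independent. By Lemma 1(iv) and Markov's inequality, their joint probability is at most $\eta^{-1/2}u^{|B|}H_I$. By (3), the total is $O(\eta^{-1/2}u^2)=O(s^2\eta^{3/2})$.

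**$E_1$ with $|I|=2$.** The edge is $\{y_I,y_I\sigma_I\}$. Let $\varepsilon(z,I)$ be the error at $z$ of the test on $\{z,z\sigma_I\}$, or $0$ if this is not a pivot edge.

The margin on $I$ is independent of $y_I$. By Lemma 1(i), it has the same law under $\mathrm{id}$ as under any possible value of $y_I$. So this case has probability at most $\sum_I\mathbb E\,\varepsilon(y_I,I)$. Splitting according to whether $y_I=\kappa$ and using Lemma 4(b), the sum is at most
$$\mathbb E\,r(\kappa)+O(su\,r_{\max}).$$
By Theorem 1, $\mathbb E\,r(\kappa)\le\max_{z:\,g(z)=g(\mathrm{id})}r(z)+O(u\,r_{\max})$.

**$E_2$ with $|I|=2$.** Here $\sigma_I$ is favored, $I$ is pivotal at $y_I$, and $g(y_I)\ne g(\mathrm{id})$. By independence and the same split, the probability is at most
$$\eta\big(s\Pr(g(\kappa)\ne g(\mathrm{id}))+O(su)\big)=O(u^2).$$

**$E_3$.** As in the proof of Theorem 1, $A_{I,B}$ occurs for some component $B$ of $\kappa$, on an interval $I=(i,j]$. By (3) and (4), components with $|B|\ge2$ contribute $O(u^2)$.

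If $|B|=1$, then $\kappa=y_IB$. There is no downward pivot edge, so $g(y_IB)=g(y_I)$. Multiplication by $\kappa_{(0,i]}$ has therefore changed one of the two answers that appear in $A_{I,B}$. Given the votes restricted to $I$ and to $(j,M]$, this has probability $O(u)$ by Theorem 1. By (3) and (4), the total is again $O(u^2)$.

Adding the four bounds proves the theorem. □

### Proof of Lemma 5

Let $S_N$ be a sum of $N$ independent uniform signs, and put $\psi_N(\tau)=\mathbb E\,e^{-|\theta S_N-\tau|}$. With $N$ votes, the margin on an edge equals $k$ with probabilities $\rho^Ne^{\pm\theta k}\Pr(S_N=k)$ under the two endpoints. Hence, with $\tau=\frac12\log(\omega_y/\omega_x)$,
$$b_{xy}(\omega)=\sqrt{\omega_x\omega_y}\,\rho^N\psi_N(\tau),\qquad2\mu_N=\rho^N\psi_N(0).\tag{10}$$

(a) Let $N=n+1$, which is even. The function $\psi_N$ is convex between consecutive points of $2\theta\mathbb Z$. At those points it is at most $\psi_N(0)$, because $S_N$ is symmetric and unimodal on $2\mathbb Z$. So for all weights,
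$$b_{xy}(\omega)\le2\mu_n\sqrt{\omega_x\omega_y}\le\omega_x\,t\mu_n+\omega_y\,\mu_n/t.$$
The achievable error pairs form a compact convex set, and $b_{xy}(\omega)$ is their smallest weighted sum. The claim follows by separation.

(b) Let $p_k=\Pr(S_n=k)$ and $Z=\sum_ke^{-\theta k}=1/(2\sinh\theta)$. Here and below, sums over $k$ range over the positive odd integers. Clearly $\psi_n(0)\le2p_1Z$.

Write $|\tau|=2\theta j+\tau'$ with an integer $j\ge0$ and $|\tau'|\le\theta$. Then
$$\psi_n(\tau)=\sum_ke^{-\theta k}\big(p_{2j+k}e^{\tau'}+p_{2j-k}e^{-\tau'}\big)\ge2\sum_ke^{-\theta k}p_{2j+k}.$$
The identity $p_{k+2}/p_k=(n-k)/(n+k+2)$ for $k\le n$ implies $p_k\ge p_1(1-k^2/(2n))$ for all positive odd $k$.

Under the weights $e^{-\theta k}/Z$, the mean of $(2j+k)^2$ is $O(1+(1+\tau^2)/\theta^2)$. Since $\theta\ge(1-\varphi)/2$ and $|\tau|\le\log\Lambda$,
$$\psi_n(\tau)\ge(1-O(\xi))\,2p_1Z\ge(1-O(\xi))\,\psi_n(0).$$
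With (10), this proves the bound on $b_{xy}$.

Taking $\tau=0$ and using $1/p_1=O(\sqrt n)$ gives $\eta=O(\mu_n\sqrt n\sinh\theta)$. As $\xi$ is small, $n\ge4$, and so
$$\eta^{-1/2}=(1+\sinh^2\theta)^{n/4}\ge\tfrac n4\sinh^2\theta.$$
Thus $\sqrt n\sinh\theta\le2\eta^{-1/4}$, which yields $\eta^{5/4}=O(\mu_n)$. □
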